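# SECTIONS OF QUASIDIFFERENTIAL KERNELS OF PIECEWISE LINEAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

This paper determines the affine sections of quasidifferential kernels of piecewise linear functions. The two components of such a kernel are semialgebraic, and in dimension at most three they are polytopes. From dimension four on they need not be polytopes. If the dimension is unrestricted, every compact convex semialgebraic set occurs as an affine section of both components. In all the examples the kernel is itself a quasidifferential.

*AMS subject classification:* 49J52, 52A20, 14P10.

*Key words:* quasidifferential kernel, piecewise linear function, semialgebraic set, line transversal.

## 1. Introduction

Let $f$ be quasidifferentiable at $x\in\mathbb R^n$ in the sense of [2], and put $h=f'(x;\cdot)$. The class $\mathcal Df(x)$ of its quasidifferentials consists of the pairs $[A,B]$ of nonempty compact convex sets with
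$$h(d)=\max_{v\in A}\langle v,d\rangle+\min_{w\in B}\langle w,d\rangle,\qquad d\in\mathbb R^n.$$
To single out one member of this class, Xia [12] studied the *kernel* $[\partial_*f(x),\partial^*f(x)]$, where
$$\partial_*f(x)=\bigcap_{\mathcal Df(x)}(A+B),\qquad \partial^*f(x)=\bigcap_{\mathcal Df(x)}(B-B).\tag{1.1}$$
Both intersections are nonempty, the first by a lemma of Deng [12, Lemma 2.2]. Xia works under two hypotheses.

$(H^+)$ If $d$ exposes a single point $u$ of $\partial_*f(x)$, then there are $[A_i,B_i]\in\mathcal Df(x)$, points $u_i\in A_i+B_i$ tending to $u$, and outer normals $d_i$ to $A_i+B_i$ at $u_i$ which have $d$ as a cluster point.

$(H^-)$ The same holds for $\partial^*f(x)$ and the sets $B_i-B_i$.

Under these hypotheses he identifies (1.1) with an earlier limiting construction and shows that the kernel is a quasidifferential. We take (1.1) as the definition.

For $n=1$, Gao [4] expressed the kernel by a finite formula in $h(1)$ and $h(-1)$; see [12, Theorem 2.8]. For $n=2$ the kernel is always a quasidifferential [5]. Conditions for this and related properties in higher dimensions are given in [13] and [8]. Grzybowski and Urbański [6] showed that it can fail in $\mathbb R^3$.

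We ask how far the simple description on the line can be extended when the kernel does represent $f$. Piecewise linear functions are the natural test, since they have quasidifferentials consisting of polytopes. Call $K$ a *section* of $X$ if it is affinely isomorphic to the intersection of $X$ with an affine subspace. We prove the following for piecewise linear $h$.

* Both sets in (1.1) are semialgebraic. They are polytopes if $n\le3$, or if $(H^+)$ and $(H^-)$ hold (Theorem 2.5).
* Every nonempty compact convex semialgebraic set is a section of both sets, for a suitable function in a suitable dimension (Theorem 4.2).
* In dimension $3r+3$, a quantifier-free description of either set may require polynomials of degree $2^r$. In some dimension neither set need have a semidefinite representation (Corollaries 1 and 2).
* For every $n\ge4$ there is a function for which neither set is a polytope (Theorem 4.3).

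In each example the kernel is a quasidifferential although both hypotheses fail. So the obstruction differs from that of [6]: the kernel does select a representative, but a class with polyhedral members may be given a representative of arbitrary algebraic complexity.

Several tools come from elsewhere. Measuring the convexity of a piecewise linear function by weights on its walls is standard; see [1]. The use of heaviest chains in Theorem 2.3 follows Mirsky's argument [9]. The dark sets of Section 3 are a version of the visual hull [7], and it is classical in that subject that three edges give rise to a ruled quadric. Breaking polynomials into single multiplications is the usual first step in universality theorems such as Mnëv's [10].

We now fix notation. The support function of $A$ is $\delta^*(\cdot\,|A)$, and vectors are identified with linear forms. A sublinear function $g$ is *admissible* if $h+g$ is sublinear. Quasidifferentials correspond to admissible functions by $g=\delta^*(\cdot\,|-B)$, and then
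$$\delta^*(d|B-B)=g(d)+g(-d),\qquad \delta^*(d|A+B)=h(d)+g(d)+g(-d).$$
The infima of these expressions are the superderivative and subderivative of [12]:
$$\overline f{}'(x;d)=\inf_{g\text{ admissible}}\,[g(d)+g(-d)],\qquad \underline f'(x;d)=h(d)+\overline f{}'(x;d).$$
Each $g$ is continuous. Hence, for every dense set $\Omega\subset\mathbb R^n$,
$$\begin{aligned}\partial_*f(x)&=\{v\mid\langle v,d\rangle\le\underline f'(x;d)\ \ \forall d\in\Omega\},\\ \partial^*f(x)&=\{v\mid\langle v,d\rangle\le\overline f{}'(x;d)\ \ \forall d\in\Omega\}.\end{aligned}\tag{1.2}$$

We use the following standard facts [3]. First-order definitions preserve semialgebraicity. A semialgebraic set is null or has interior points. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is differentiable on a dense open subset.

## 2. Structure of the kernel in the piecewise linear case

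A function is called *piecewise linear* if it is continuous and is linear on each chamber of a finite arrangement of hyperplanes through the origin. In this section $h$ is piecewise linear and $n\ge2$. Fix such an arrangement, including the coordinate hyperplanes. Its cells are taken relatively open, and those of dimension $n-1$ are *walls*. A wall is *concave* if $h$ is not convex near its points. A piecewise linear function without concave walls is convex on almost every line, and hence convex.

Let $d$ lie in no hyperplane of the arrangement. When a line $u+td$ crosses a concave wall $O$, the slope of $h$ drops by $c_O(d)=|\langle a-b,d\rangle|$, where $a,b$ are the gradients on the two sides. Put
$$V(d)=\max\Big\{\sum_{O\in\mathcal S}c_O(d)\ \Big|\ \mathcal S\text{ is a set of concave walls met by one line parallel to }d\Big\}.\tag{2.1}$$
The sets $O+\mathbb Rd$ are open. Therefore $V(d)$ is also the essential supremum, over the lines parallel to $d$, of the sum of the drops in the slope of $h$.

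We shall show that $\overline f{}'(x;\cdot)=V$ almost everywhere. Two lemmas on line transversals come first.

**Lemma 2.1.** *Let $E_1,\dots,E_s$ be linear subspaces of $\mathbb R^n$. All $d$ outside a semialgebraic null set have the following property. If $u+t_id\in E_i$ for some $u$ and distinct numbers $t_1,\dots,t_s$, then for any $w_1,\dots,w_s\in\mathbb R^n$ there is $w$ with $w-w_i\in E_i+\mathbb Rd$ for all $i$.*

**Proof.** The set where the property fails is semialgebraic. Suppose it has interior points. On a smaller open set we can choose $u$ and the $t_i$ as differentiable functions of $d$. Let $J$ be the derivative of $u$ at a point $d$ of this set. Differentiating $u(d)+t_i(d)d\in E_i$ gives
$$\operatorname{im}(J+t_iI)\subset E_i+\mathbb Rd.$$
Choose polynomials $L_j$ with $L_j(-t_i)=\delta_{ij}$ and put $w=\sum_jL_j(J)w_j$. The polynomial $L_j(\lambda)-\delta_{ij}$ is divisible by $\lambda+t_i$, so $w-w_i\in\operatorname{im}(J+t_iI)$. Thus the property holds at $d$, a contradiction. $\square$

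Call $d$ *generic* if it lies in no hyperplane of the arrangement and has the property of Lemma 2.1 whenever the $E_i$ are spans of cells and $s$ is at most the number of walls. The generic directions form a semialgebraic set with null complement.

Fix a generic $d$. Choose linear coordinates $(y,t)\in\mathbb R^{n-1}\times\mathbb R$ with $d=(0,1)$, and put
$$\Gamma_\varepsilon=\{(y,t)\mid\|y\|_\infty\le\varepsilon t\}.$$
A sequence $O_1,\dots,O_r$ of distinct walls is an *$\varepsilon$-chain* if there are points $p_k\in O_k$ with $p_{k+1}-p_k\in\Gamma_\varepsilon$. Such points are said to *realize* the chain.

**Lemma 2.2.** *If $O_1,\dots,O_r$ is an $\varepsilon$-chain for every $\varepsilon>0$, then some line parallel to $d$ meets all the $O_k$.*

**Proof.** We use induction on $r$, the case $r=1$ being trivial. Let $r\ge2$. Distinct walls are disjoint, so we may scale each realization to make the last coordinate of $p_r-p_1$ equal to $1$. Along a sequence $\varepsilon\to0$ we then have
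$$p_k-p_1\to\tau_kd,\qquad 0=\tau_1\le\dots\le\tau_r=1.$$
The image of $\prod_k\operatorname{cl}O_k$ under $(p_k)\mapsto(p_k-p_1)$ is polyhedral, hence closed. So there is $u$ with $u+\tau_kd\in\operatorname{cl}O_k$ for all $k$.

Let $t_1,\dots,t_s$ be the distinct values of the $\tau_k$, and let $I_i=\{k\mid\tau_k=t_i\}$. Since $s\ge2$, the induction hypothesis gives points $w_i$ with $w_i\in O_k+\mathbb Rd$ for all $k\in I_i$. Let $\sigma_i$ be the cell containing $u+t_id$, and let $E_i$ be its span. Note that $\sigma_i\subset\operatorname{cl}O_k$ for $k\in I_i$.

By genericity there are $w$ and $e_i\in E_i$ with $w\in w_i+e_i+\mathbb Rd$ for all $i$. For small $\lambda>0$ we have $u+t_id+\lambda e_i\in\sigma_i$. Hence, for every $i$ and $k\in I_i$,
$$u+\lambda w\in\sigma_i+\lambda w_i+\mathbb Rd\subset\operatorname{cl}O_k+O_k+\mathbb Rd=O_k+\mathbb Rd.\qquad\square$$

**Theorem 2.3.** *For every generic $d$, one has $\overline f{}'(x;d)=V(d)$.*

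**Proof.** Let $g$ be admissible. On a line parallel to $d$, its slope increases from $-g(-d)$ to $g(d)$. It must jump by at least $c_O(d)$ at each concave wall $O$. Thus $g(d)+g(-d)\ge V(d)$.

For the converse we may assume that a concave wall exists. There are finitely many sequences of distinct walls. By Lemma 2.2 we can therefore fix $\varepsilon$ so small that every $\varepsilon$-chain is met by a line parallel to $d$. We also require that $\Gamma=\Gamma_\varepsilon$ meet the hyperplanes of the arrangement only at $0$.

For an $\varepsilon$-chain $\omega=(O_1,\dots,O_r)$ of concave walls, put $c(\omega)=\sum_kc_{O_k}(d)$. The largest of these numbers, $c^*$, is at most $V(d)$. Let $P_\omega$ be the union of the sets $p_r+\Gamma$ over all realizations of $\omega$. It is a convex cone with polyhedral closure, it satisfies $P_\omega+\Gamma=P_\omega$, and it lies above the hyperplane of $O_r$. Its closure is therefore the epigraph $\{t\ge\psi_\omega(y)\}$ of a finite piecewise linear function. Define
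$$g_0(y,t)=\int_0^{c^*}\max\Big\{0,\ t-\min_{c(\omega)\ge s}\psi_\omega(y)\Big\}\,ds.$$
The integral is a finite sum, so $g_0$ is piecewise linear. Also $g_0(d)+g_0(-d)=c^*$. On each line parallel to $d$ the function $g_0$ is convex, and at all but finitely many points $p$ of the line its slope is
$$\Theta(p)=\max\{c(\omega)\mid p\in P_\omega\},\qquad\max\emptyset=0.$$

Let $p$ lie in a concave wall $O$, and let $\lambda>0$. If $p-\lambda d\in P_\omega$, then $\omega$ has a realization with $p-p_k\in\Gamma\setminus\{0\}$ for all $k$. So $O$ does not occur in $\omega$, and appending $p$ realizes the chain $(\omega,O)$. The wall $O$ alone is also a chain. Consequently
$$\Theta(p+\lambda d)\ge\Theta(p-\lambda d)+c_O(d).$$
It follows that $g_0+h$ is convex on almost every line parallel to $d$, and by continuity on every such line.

Take an arrangement on whose chambers both $g_0$ and $h$ are linear. Any concave wall of $g_0$ or of $g_0+h$ lies in a hyperplane containing $d$. Let $l_j=0$ be the equations of the hyperplanes containing $d$. For large $M$ the function $g=g_0+M\sum_j|l_j|$ is admissible, and $g(d)+g(-d)=c^*\le V(d)$. $\square$

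The next lemma is the only place where the hypotheses of [12] are used directly.

**Lemma 2.4.** *Suppose $(H^+)$ holds and $\underline f'(x;\cdot)$ equals a linear form $l$ almost everywhere on an open set $U$. Then $\delta^*(\cdot\,|\partial_*f(x))=l$ on $U$. The same is true for $(H^-)$, $\overline f{}'$ and $\partial^*f(x)$.*

**Proof.** By continuity, $\delta^*(\cdot\,|\partial_*f(x))\le l\le\delta^*(\cdot\,|A+B)$ on $U$ for every quasidifferential $[A,B]$. Almost every $d\in U$ exposes a single point $u$ of $\partial_*f(x)$. Along a subsequence, $(H^+)$ gives
$$\langle u,d\rangle=\lim\langle u_i,d_i\rangle\ge\lim l(d_i)=l(d).$$
Continuity completes the proof. The second case is identical. $\square$

**Theorem 2.5.** *Let $f'(x;\cdot)$ be piecewise linear.*

(a) *The sets $\partial_*f(x)$ and $\partial^*f(x)$ are semialgebraic.*

(b) *If $n\le3$, both are polytopes.*

(c) *Under $(H^+)$ the first is a polytope, and under $(H^-)$ the second is.*

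**Proof.** (a) The function $V$ is semialgebraic. Apply Theorem 2.3 and (1.2), with $\Omega$ the set of generic directions.

(b) The case $n=1$ is trivial. Let $n=3$, and let $d$ vary in a chamber of the arrangement of all planes spanned by two one-dimensional cells. In the plane $\mathbb R^3/\mathbb Rd$, each wall becomes the open angle between the images of its two edges. The images of two nonparallel one-dimensional cells never become equal or opposite. Hence their cyclic order, and the family of sets $\mathcal S$ in (2.1), do not change. For $n=2$ this family is constant on each original chamber, since each wall stays on one side of $\mathbb Rd$.

On each of these chambers, $V$ is thus a maximum of finitely many linear forms. So $\mathbb R^n$ is covered by finitely many full-dimensional polyhedral cones, on each of which $\underline f'$ and $\overline f{}'$ agree almost everywhere with linear forms. Testing these forms on generators of the cones reduces (1.2) to finitely many inequalities.

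(c) The semialgebraic functions $V$ and $h+V$ take their values from a finite list of linear forms. Hence there are finitely many open sets, with dense union, on each of which both are linear. By Lemma 2.4 the support function in question is linear on each of these sets. It is then the maximum of these finitely many linear forms. $\square$

## 3. Kernels produced by screens

A *screen* in $\mathbb R^N$, $N\ge2$, is a polytope of dimension $N-1$. Given finitely many screens, call a point *dark* if every ray issuing from it meets a screen. By compactness, the rays from a given point that miss a given collection of screens form an open set.

A nonempty open set $G\subset\mathbb R^N$ will be called an *island* if there are a polytope $D\supset G$ and screens $S_0,\dots,S_r$ such that:

(S1) the hyperplanes of the screens do not meet $D$;

(S2) the set of dark points differs from $G$ by a null set;

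(S3) from every point of $G$ there is a ray missing $S_1,\dots,S_r$.

We first turn an island into a kernel, and then construct curved islands. Condition (S1) keeps the curved boundary away from the walls of the function. This is what makes the kernel a quasidifferential.

**Theorem 3.1.** *Let $G\subset\mathbb R^N$ be an island. There is a piecewise linear function $f$ on $\mathbb R^{N+1}$ with the following properties at $x=0$.*

(i) *The kernel is a quasidifferential of $f$.*

(ii) *Both $(H^+)$ and $(H^-)$ fail.*

(iii) *If $\pi:\mathbb R^N\to\mathbb R^k$ is a surjective affine map and the polar set*
$$K=(\pi G)^\circ=\{w\mid\langle w,\pi a\rangle\le1\ \ \forall a\in G\}$$
*is bounded, then $K$ is a section of both $\partial_*f(0)$ and $\partial^*f(0)$.*

**Proof.** *Step 1: the function.* For $Y\subset\mathbb R^N$ write $\widehat Y=\{\lambda(a,1)\mid\lambda>0,\ a\in Y\}$. Choose a polytope $D_1$ that contains $D$ in its interior and misses the hyperplanes of the screens. Take irredundant descriptions by linear forms
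$$C:=\widehat D_1\cup\{0\}=\{l_j\ge0\ \ \forall j\},\qquad \widehat S_i\cup\{0\}=\{\nu_i=0,\ \mu_{ij}\le0\ \ \forall j\}.$$
Normalize the $\nu_i$ so that $0<\nu_0\le\nu_i$ on $C\setminus\{0\}$. After multiplying the $l_j$ by a large constant, we have by compactness
$$l_j\ge\nu_0\ \text{ on }\widehat D,\qquad \sum_j(|l_j|-l_j)>2|\nu_0|\ \text{ on }\{\nu_0\le0\}\setminus\{0\}.\tag{3.1}$$

For a family $\alpha=(\alpha_{ij})$ of positive numbers put
$$p_\alpha=\sum_{i=0}^r\max\Big\{\tfrac12|\nu_i|,\ \max_j\alpha_{ij}\mu_{ij}\Big\}.$$
If the $\alpha_{ij}$ are small, then $p_\alpha=\frac12\sum_i|\nu_i|$ on $C\cup(-C)$. The function $p_\alpha$ bends only along the hyperplanes $\nu_i=0$ and the *auxiliary* hyperplanes
$$\alpha_{ij}\mu_{ij}=\pm\nu_i/2,\qquad \alpha_{ij}\mu_{ij}=\alpha_{ij'}\mu_{ij'}\quad(j\ne j').$$
For fixed $i$ the forms $\nu_i,\mu_{i1},\mu_{i2},\dots$ are pairwise linearly independent. So, for almost every $\alpha$, the auxiliary hyperplanes avoid any prescribed finite list of hyperplanes.

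We can therefore choose small families $\alpha,\beta$ that have no auxiliary hyperplane in common, and none of the form $\nu_i=0$ or $l_j=0$. The hyperplanes $l_j=0$ differ from the hyperplanes $\nu_i=0$, because they meet $\widehat D_1$. Define
$$Z=\sum_j|l_j|,\qquad p=p_\alpha,\qquad \tilde p=p_\beta+Z,\qquad f=p-\tilde p.$$

*Step 2: its subderivative and superderivative.* Let $d$ lie in none of these hyperplanes, and consider almost any line parallel to $d$. The jumps in the slope of $\tilde p$ add up to $\tilde p(d)+\tilde p(-d)$. At $\nu_i=0$, the slope of the $i$-th summand of $p_\alpha$ or $p_\beta$ jumps by $|\nu_i(d)|$ if the crossing point is in $\widehat S_i$, and does not jump otherwise. These jumps cancel in $f$. All other jumps of $p$ and $\tilde p$ occur at different points. The drops in the slope of $f$ therefore add up to
$$\tilde p(d)+\tilde p(-d)-\sum\big\{|\nu_i(d)|\ \big|\ \text{the line meets }\widehat S_i\big\}.$$

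Take $d=(a,1)$. For $v\ne0$, the line $(v,0)+\mathbb Rd$ meets $\widehat S_i$ exactly when the ray from $a$ in the direction $v$ meets $S_i$. By (S2), (S3) and our normalization, the essential infimum of the last sum is $\nu_0(d)$ for almost every $a\in G$, and is $0$ for almost every $a\notin G$.

Let $\kappa$ equal $|\nu_0|$ on $\widehat G\cup(-\widehat G)$ and $0$ elsewhere. Since $V$ is even and positively homogeneous, Theorem 2.3 gives, almost everywhere,
$$\underline f'(0;\cdot)=\Phi^+-\kappa,\qquad \overline f{}'(0;\cdot)=\Phi^--\kappa,\tag{3.2}$$
where $\Phi^+(d)=p(d)+\tilde p(-d)$ and $\Phi^-(d)=\tilde p(d)+\tilde p(-d)$.

Let $\Phi$ be either of these functions, and let $X$ be the corresponding component of the kernel. The function $\Phi$ is linear on $C$ and on $-C$, and $\Phi-Z$ is sublinear. As $\widehat G$ is open, (1.2) yields
$$X=\{v\mid v\le\Phi\text{ on }\mathbb R^{N+1},\ \ v\le\Phi-|\nu_0|\text{ on }\widehat G\cup(-\widehat G)\}.\tag{3.3}$$

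*Step 3: proof of* (i) *and* (ii). On $C$, let $\gamma_+$ be the infimum of all linear forms that are nonnegative on $C$ and at least $\nu_0$ on $\widehat G$. It is concave, and $0\le\gamma_+\le\min_jl_j$ by (3.1). Extended by zero outside $C$, it is continuous.

We claim that $Z/2-\gamma_+$ is convex. On a line missing $\operatorname{int}C$ we have $\gamma_+=0$. On any other line, with direction $e$, only the endpoints of its intersection with $C$ need checking. At such a point some $l_j$ vanishes. There the slope of $-\gamma_+$ drops by at most $|l_j(e)|$, while that of $|l_j|/2$ rises by $|l_j(e)|$. This proves the claim.

Put $\gamma(d)=\gamma_+(d)+\gamma_+(-d)$. By the claim, $\Phi-\gamma$ is sublinear. If $v\in X$, then on $C$ the function $\Phi-v$ is one of the forms defining $\gamma_+$. The same argument applies on $-C$, so $v\le\Phi-\gamma$ everywhere. Conversely, $v\le\Phi-\gamma$ implies $v\in X$, because $\gamma\ge\kappa$. Hence
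$$\delta^*(\cdot\,|\partial_*f(0))=\Phi^+-\gamma,\qquad \delta^*(\cdot\,|\partial^*f(0))=\Phi^--\gamma.\tag{3.4}$$
The difference of these functions is $p-\tilde p=f$, and $\partial^*f(0)$ is symmetric. This proves (i).

The function $\gamma_+$ is concave and nonnegative on $C$ and positive on $\widehat G$, so it is positive on $\operatorname{int}C$. On the nonempty open set $\operatorname{int}C\setminus\widehat D$ we thus have $\kappa=0<\gamma$. Now (3.2), (3.4) and Lemma 2.4 give (ii).

*Step 4: proof of* (iii). Let $v_0$ be the linear form that equals $\Phi-\nu_0$ on $C$. The convex function $\Phi-Z$ dominates the linear form with which it agrees on $C$. Therefore
$$\Phi-v_0\ge\nu_0+\sum_j(|l_j|-l_j).$$
By (3.1), the right side is positive off the origin and exceeds $|\nu_0|$ on $-C\setminus\{0\}$. So for $v$ near $v_0$, all inequalities in (3.3) hold automatically except $v\le\Phi-\nu_0$ on $\widehat G$. For such $v$,
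$$v\in X\iff\langle v-v_0,(a,1)\rangle\le0\quad\forall a\in G.$$

Define an affine map $\iota:\mathbb R^k\to\mathbb R^{N+1}$ by $\langle\iota(w),(a,1)\rangle=\langle w,\pi a\rangle-1$ for all $a\in\mathbb R^N$. It is injective because $\pi$ is surjective. For small $\lambda>0$, the convex set $\{w\mid v_0+\lambda\iota(w)\in X\}$ coincides with $K$ in a neighborhood of the nonempty compact set $K$. Hence it equals $K$. $\square$

Now write $\mathbb R^N=\mathbb R^m\times\mathbb R$, with coordinates $(\eta_1,\dots,\eta_m,t)$. Let $Q\subset\mathbb R^m$ be a polytope with $0\in\operatorname{int}Q$, and let
$$D=\{(\eta,t)\mid|t|\le1,\ \eta\in(1-|t|)Q\}.$$
Consider a finite, possibly empty, list of polynomials
$$q_i=\pm(z_i-\theta x_iy_i),\qquad\theta>0.$$
Here each of $x_i,y_i,z_i$ is a coordinate function plus a constant. No coordinate is used twice, and $t$ is not used in any $y_i$ or $z_i$.

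**Theorem 3.2.** *Suppose $|\theta x_i|\le1/4$ on $D$ for all $i$. If the set*
$$G=\{a\in\operatorname{int}D\mid q_i(a)<0\ \ \forall i\}$$
*is nonempty, then it is an island.*

**Proof.** Let $\|\cdot\|$ be the gauge of $-Q$. Fix $\Lambda$ with $3Q\subset(-\Lambda,\Lambda)^m$, and let $\eta_{b(i)}$ be the coordinate used in $y_i$. Let $L$ be large and $T=L+1$. Constants in $O(\cdot)$ depend neither on $L$ nor on the point $a\in D$. We use three kinds of screens.

* The two *caps* are $\{\|\eta\|\le2L+1,\ t=\pm2T\}$. The upper one is $S_0$.
* The *tube* is $\{\|\eta\|=L,\ |t|\le T\}$. From it we remove the open *windows*
$$U_i=\{|\eta_l|<\eta_{b(i)}/3\ \ (l\ne b(i)),\ \ |t|<\sqrt L\},$$
and we cut the remainder into polytopes, each lying in a facet of the tube.
* Behind the $i$-th window we place three *shutters*
$$S_{ij}=\{\eta_{b(i)}=j\Lambda L,\ \ |\eta_l|\le\eta_{b(i)}/2\ \ (l\ne b(i)),\ \ |t|\le T,\ \ (-1)^jq_i\ge0\},\qquad j=1,2,3.$$

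The shutters are polytopes, since $q_i$ is affine when $y_i$ is fixed. They lie in $\{\|\eta\|>3L\}$. Pieces of dimension less than $N-1$ may be discarded: from a point outside them they block only a null set of rays, whereas the set of free rays is open.

For large $L$ condition (S1) holds, and upward vertical rays give (S3). It remains to prove (S2).

Consider the box $\Pi=\{\|\eta\|\le L,\ |t|\le T\}$ and a point $a=(\eta,t)$ in its interior. The rays from $a$ through the top face of $\Pi$ reach height $2T$ in the set with horizontal coordinates
$$-\frac{T\eta+(2T-t)LQ}{T-t}.$$
They all meet the upper cap exactly when $T\eta+(2T-t)LQ\subset(2L+1)(T-t)Q$. Since
$$(2L+1)(T-t)-(2T-t)L=T(1-t),$$
this means that $t\le1$ and $\eta\in(1-t)Q$. The bottom face is treated symmetrically. Thus:

$(*)$ All rays from $a$ through the top and bottom faces of $\Pi$ meet the caps if and only if $a\in D$.

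*Almost every point outside $D$ is not dark.* Let $a=(\eta,t)\notin D$ lie on no hyperplane of a screen and on no facet hyperplane of $\Pi$.

* If $|t|>T$, a horizontal ray is free.
* If $\|\eta\|>2L+1$, a vertical ray is free.
* If $a\in\operatorname{int}\Pi$, then by $(*)$ some ray through the relative interior of the top or bottom face misses the caps. This ray is free.
* In the remaining case $L<\|\eta\|\le2L+1$ and $|t|<T$. Aim at the point $(\lambda\eta,3T/2)$, where $\lambda>1$ and $\|\lambda\eta\|=2L+2$. Up to this point the gauge stays in $(L,3L]$ and the ray lies strictly between the planes of the caps. After it, the height exceeds $T$ and the gauge exceeds $2L+1$. So the ray is free.

*Every point $a\in G$ is dark.* By $(*)$, a free ray from $a$ must leave $\Pi$ through some window $U_i$. Write $b=b(i)$. At the exit point $\eta_b=\|\eta\|_\infty\ge cL$, with $c>0$ depending only on $Q$. Normalize the direction $v$ of the ray by $v_b=1$. Then
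$$|v_l|\le1/3+O(1/L)\quad(l\ne b),\qquad v_t=O(L^{-1/2}).$$
Hence the ray crosses each hyperplane $\eta_b=j\Lambda L$ at a point with $|\eta_l|\le\eta_b/2$ for $l\ne b$, and $|t|\le T$. To miss the shutters, it must have $q_i$ of signs $+,-,+$ at these three points. But $q_i(a)<0$, and a polynomial of degree at most two cannot change sign three times.

*A point $a\in D$ with $q_i(a)>0$ for some $i$ is not dark.* Let $v$ have components $\xi,1,\zeta$ in the coordinates of $x_i,y_i,z_i$, and $0$ elsewhere. Then
$$q_i(a+\tau v)=q_i(a)\pm\big[(\zeta-\theta x_i(a)-\theta\xi y_i(a))\tau-\theta\xi\tau^2\big].$$
Choose $\xi$ and $\zeta$ so that this polynomial equals
$$q_i(a)\Big(1-\frac{2\tau}{3\Lambda L}\Big)\Big(1-\frac{2\tau}{5\Lambda L}\Big).$$
This gives $\xi=O(L^{-2})$ and $\zeta=\theta x_i(a)+O(1/L)$.

The ray crosses the hyperplane of $S_{ij}$ at $\tau=j\Lambda L+O(1)$. The signs of $q_i$ there are $+,-,+$, so it misses these three shutters. Along the whole ray,
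$$|\eta_l|\le0.3\,|\eta_{b(i)}|+O(1)\qquad(l\ne b(i)),$$
so it misses all the other shutters. As long as $\|\eta\|\le2L+1$, we have $\tau=O(L)$ and $t=O(1)$. The ray therefore passes through the window $U_i$ and misses the caps.

Since the boundary of $D$ and the zero sets of the $q_i$ are null, (S2) follows. $\square$

**Remark 1.** Take $m=1$ and no polynomials $q_i$. Theorems 3.1 and 3.2 show that, already in $\mathbb R^3$, the kernel can be a quasidifferential while both $(H^+)$ and $(H^-)$ fail.

## 4. Sections of kernels

**Lemma 4.1.** *Let $M\subset\mathbb R^k$ be a compact convex semialgebraic set with interior points. There are an island $G$ and a surjective affine map $\pi$ with $\operatorname{cl}(\pi G)=M$.*

**Proof.** Let $P_1,\dots,P_r$ be the nonzero polynomials in a quantifier-free description of $M$. Removing their zeros from $M$ leaves a dense subset $M_0$. It is the union of the sets $\{\sigma_jP_j>0\ \forall j\}$ over certain sign vectors $\sigma\in\Sigma\subset\{\pm1\}^r$.

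Choose $R>\max_j\max_M|P_j|$. Then $w\in M_0$ if and only if there are $\lambda_\sigma\in(0,1)$ and $\rho_\sigma\in(-R,R)$, $\sigma\in\Sigma$, such that
$$\rho_\sigma<\sigma_jP_j(w)\quad\forall\sigma,j,\qquad\sum_\sigma\lambda_\sigma\rho_\sigma>0.$$
So $M_0$ is a projection of the bounded solution set of a system of strict polynomial inequalities $F>0$. Translate the variables so that all of them lie in an interval $(0,R_1)$, and add these bounds to the system.

Suppose one of the polynomials $F$ has a term $c\,uv\mu$, where $u,v$ are variables (possibly equal) and $\mu$ is a monomial. Introduce new variables $x,y\in(0,R_1)$ and $z\in(0,R_1^2)$. Replace the term by $c\,z\mu$, and add the conditions
$$\begin{aligned}&x<u,\quad y<v,\quad z<xy&&\text{if }c>0,\\ &x>u,\quad y>v,\quad z>xy&&\text{if }c<0.\end{aligned}$$
These conditions force $c\,z\mu<c\,uv\mu$, and they allow $z$ to be arbitrarily close to $uv$. Hence the new solution set projects onto the old one. Enlarge $R_1$ if necessary and repeat until every $F$ is affine.

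The final system consists of strict linear inequalities, which define the interior of a polytope $Q$, and inequalities $\pm(z_i-x_iy_i)<0$ in disjoint triples of variables. Choose $\theta>0$ with $|\theta x_i|\le1/4$ on $Q$, and use $\theta z_i$ as a coordinate in place of $z_i$. Move the origin into $\operatorname{int}Q$ and add the variable $t$. Theorem 3.2 now gives an island which projects onto the solution set, and hence maps onto $M_0$. $\square$

**Theorem 4.2.** *Let $K$ be a nonempty compact convex semialgebraic set. There are $n$ and a piecewise linear function $f$ on $\mathbb R^n$ such that $[\partial_*f(0),\partial^*f(0)]$ is a quasidifferential of $f$ at $0$, and $K$ is a section of both $\partial_*f(0)$ and $\partial^*f(0)$.*

*Conversely, every section of either component of the kernel of a piecewise linear function is compact, convex and semialgebraic.*

**Proof.** The case of a point is trivial. Otherwise we may assume that $K\subset\mathbb R^k$ and $0\in\operatorname{int}K$. Lemma 4.1, applied to $M=K^\circ$, gives an island $G$ with $(\pi G)^\circ=K$. Now apply Theorem 3.1. The converse follows from Theorem 2.5(a). $\square$

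**Corollary 1.** *For every $r\ge1$ there is a piecewise linear function on $\mathbb R^{3r+3}$ whose kernel at $0$ is a quasidifferential and has the following property. Every description of either component by a Boolean combination of polynomial inequalities contains a polynomial of degree at least $2^r$.*

**Proof.** Put $e=2^r$. Take $3r+1$ variables $z_0$ and $x_i,y_i,z_i$, $1\le i\le r$, all in $(0,1)$, subject to
$$z_{i-1}<x_i,\qquad z_{i-1}<y_i,\qquad x_iy_i<z_i.$$
The projection of the solution set onto $(z_0,z_r)$ is the convex set $\{0<z_0<1,\ z_0^e<z_r<1\}$. Let $K$ be its polar with respect to an interior point. The last paragraph of the proof of Lemma 4.1 gives an island in $\mathbb R^{3r+2}$. By Theorem 3.1, $K$ is a plane section of both components of a kernel in $\mathbb R^{3r+3}$, and this kernel is a quasidifferential.

The tangents to the curve $z_r=z_0^e$ are the lines $z_r=\alpha z_0-\beta$ with $\alpha=es^{e-1}$ and $\beta=(e-1)s^e$. So the boundary of $K$ contains a projective image of an arc of the curve
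$$(\alpha/e)^e=(\beta/(e-1))^{e-1},$$
which is irreducible of degree $e$.

In any description of the component, each point of this arc is a zero of one of the polynomials that do not vanish identically on the plane of the section. One of these polynomials has infinitely many zeros on the arc. Its restriction to the plane is then divisible by the equation of the curve, so its degree is at least $e$. $\square$

A convex set is *semidefinite representable* if it is a linear image of the solution set of a linear matrix inequality.

**Corollary 2.** *There is a piecewise linear function whose kernel at $0$ is a quasidifferential, while neither component is semidefinite representable.*

**Proof.** Scheiderer [11] proved that there are compact convex semialgebraic sets which are not semidefinite representable. Representability passes to sections, so Theorem 4.2 applies. $\square$

We close with an example showing that the bound $n\le3$ in Theorem 2.5(b) is sharp.

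**Theorem 4.3.** *For every $n\ge4$ there is a piecewise linear function on $\mathbb R^n$ whose kernel at $0$ is a quasidifferential, while neither component is a polytope.*

**Proof.** Take $Q=[-1,1]^{n-2}$ and the single polynomial $q=\eta_2-t\eta_1/4$. By Theorem 3.2,
$$G=\{(\eta,t)\mid\|\eta\|_\infty+|t|<1,\ \ \eta_2<t\eta_1/4\}$$
is an island in $\mathbb R^{n-1}$. Its projection onto the first two coordinates is
$$\pi G=\big\{|\eta_1|<1,\ \ -1<\eta_2<\tfrac14|\eta_1|(1-|\eta_1|)\big\}.$$
The closed convex hull of $\pi G$ contains $0$ in its interior. Every point $(s,s(1-s)/4)$ with $1/2<s<1$ is an extreme point of this hull. So $(\pi G)^\circ$ is bounded and is not a polygon. It is a section of both components of the kernel given by Theorem 3.1, and therefore neither component is a polytope. $\square$

## REFERENCES

[1] M.-C. Brandenburg, M. Grillo, C. Hertrich: Decomposition polyhedra of piecewise linear functions, arXiv:2410.04907.

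[2] V.F. Demyanov, A.M. Rubinov: Quasidifferential calculus. Optimization Software, New York 1986.

[3] L. van den Dries: Tame topology and o-minimal structures. Cambridge Univ. Press, Cambridge 1998.

[4] Y. Gao: The star-kernel for a quasidifferentiable function in one dimensional space, J. Math. Res. Exposition 8 (1988) 152.

[5] Y. Gao, Z.-Q. Xia, L.-W. Zhang: Kernelled quasidifferential for a quasidifferentiable function in two-dimensional space, J. Convex Anal. 8 (2001) 401–408.

[6] J. Grzybowski, R. Urbański: On the representation property of kernels of quasidifferentials, J. Convex Anal. 11 (2004) 387–390.

[7] A. Laurentini: The visual hull concept for silhouette-based image understanding, IEEE Trans. Pattern Anal. Mach. Intell. 16 (1994) 150–162.

[8] S.-D. Lin, F.-M. Xiao, Z.-Q. Xia, L.-P. Pang: Research on adjoint kernelled quasidifferential, Abstr. Appl. Anal. (2014), Article 131482.

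[9] L. Mirsky: A dual of Dilworth's decomposition theorem, Amer. Math. Monthly 78 (1971) 876–877.

[10] N.E. Mnëv: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: Topology and geometry – Rohlin Seminar, Lecture Notes in Math. 1346, Springer (1988) 527–543.

[11] C. Scheiderer: Spectrahedral shadows, SIAM J. Appl. Algebra Geom. 2 (2018) 26–44.

[12] Z.-Q. Xia: On quasidifferential kernels, Demonstratio Math. 26 (1993), No. 1.

[13] L.-W. Zhang, Z.-Q. Xia, Y. Gao, M.-Z. Wang: Star-kernels and star-differentials in quasidifferential analysis, J. Convex Anal. 9 (2002) 139–158.
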